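# CASH over Time: The Area Regret of the Max K-Armed Bandit Is Θ(K log log T)

Claude

*Autonomous unpublished manuscript*

## Abstract

AutoML methods are compared by their whole best-so-far curves, but the theory of max $K$-armed bandits scores only the last point. We ask how large the *area* between a learner's curve and that of the best single arm must be. For the bounded rewards with linear tails that Balef, Vernade and Eggensperger (2025) use to model hyperparameter optimization, the minimax area up to time $T$ is $\Theta(K\log\log T)$ as $T\to\infty$. One horizon-free policy attains this rate, with no gap or dominant-arm assumption. The rate cannot be obtained from bounds on the usual extreme regret. Policies that use only each arm's running maximum, including MaxUCB, must pay $\Omega(\sqrt{\log T})$.

## 1 Introduction

In Combined Algorithm Selection and Hyperparameter optimization (CASH), a budget of evaluations is divided among $K$ model classes and the best configuration found is kept. Balef et al. (2025) treat each class as an arm of a max $K$-armed bandit. Their data suggest that the probability of landing within $\epsilon$ of an arm's best possible score lies between $L\epsilon$ and $U\epsilon$, and they design MaxUCB for this regime.

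Their experiments assess *anytime* performance, that is, the whole curve of the best reward so far (the incumbent). Their regret concerns a single horizon. This suggests a question: **how much area between the two incumbent curves does a learner lose by not knowing the best model class?**

Linear tails are the critical case for this question. If the tail has order $\epsilon^\beta$, an arm's incumbent is about $t^{-1/\beta}$ below its endpoint after $t$ pulls. For $\beta<1$ these distances are summable, and for $\beta>1$ their sum is dominated by the last few doublings of the budget. For $\beta=1$ every doubling counts equally. The problem then resembles online learning with $\log T$ rounds, and one might expect regret $\sqrt{\log T}$.

**Our main result is that the minimax area has order $(K/L)\log\log T$.** The upper bound (Theorem 4.2) comes from a policy we call AreaFTRL. The lower bound (Theorem 5.1) holds already for uniform distributions. The order $\sqrt{\log T}$ reappears as a barrier for policies that discard rewards which are not records (Theorem 5.3).

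## 2 Scoring CASH over Time

There are $K\ge2$ independent arms, and arm $i$ has i.i.d. rewards $r_{i,t}\in[0,1]$. At time $t$ a possibly randomized policy chooses $I_t$ from past observations and sees $r_{I_t,t}$. Write
$$M_t=\max_{u\le t}r_{I_u,u},\qquad M_{i,t}=\max_{u\le t}r_{i,u}.$$
The usual extreme regret is $R(t)=\max_i\mathbb E M_{i,t}-\mathbb E M_t$. We study the **area regret**
$$\mathrm{AR}(T)=\max_{i\le K}\sum_{t=1}^T\big(\mathbb E M_{i,t}-\mathbb E M_t\big).\tag{1}$$
Thus $\mathrm{AR}(T)/T$ is the regret of a user who interrupts the search at a uniformly random time, unknown to both the learner and the oracle.

The max $K$-armed bandit goes back to Cicirello and Smith (2005). Carpentier and Valko (2014), Bhatt et al. (2022) and Baudry et al. (2022) bound $R(T)$ for unbounded rewards when one tail dominates. For bounded rewards, David and Shimkin (2016) give PAC bounds under a known lower bound on the tails. Balef et al. (2025) state $R(T)=O(K\log T/\sqrt T)$ for MaxUCB tuned to the instance. Nishihara et al. (2016) show that, without assumptions, every policy can be forced to need nearly $K$ times the oracle's budget at infinitely many horizons.

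The area under an incumbent curve is a familiar empirical score, for example as the primal integral of Berthold (2013). Streeter and Golovin (2008) learn schedules for a related objective over a sequence of separate jobs. We know of no earlier analysis of (1), where learning must take place within one search.

## 3 Analysis of Incumbent Curves

**Preliminaries.** Let $G_i(x)=P(r_{i,1}\ge x)$, let $b_i$ be the upper endpoint of arm $i$, and let $b=\max_i b_i$. We take the tail condition of Balef et al., with $L>0$, as our model.

**Assumption 3.1.** Each $G_i$ is continuous, and $\min(1,L\epsilon)\le G_i(b_i-\epsilon)\le U\epsilon$ for all $\epsilon>0$.

We call this class of instances $\mathcal C(L,U)$ and allow $U=\infty$.

**Definition 3.2.** The *endpoint gap* of arm $i$ is $\Delta_i=b-b_i$. With $f_i(y)=P(r_{i,1}<b-y)$, its *shortfall curve* is $s_i(t)=\int_0^\infty f_i(y)^t\,dy$ for real $t>0$. The learner's shortfall at time $t$ is $b-M_t$.

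For integer $t$ we have $s_i(t)=b-\mathbb E M_{i,t}$. The curve is convex and nonincreasing, and Assumption 3.1 gives
$$\Delta_i\le s_i(t)\le\Delta_i+\frac1{L(t+1)}.\tag{2}$$
So the oracle's total shortfall is at most $L^{-1}\log(T+1)$. The same calculation gives $K+KL^{-1}\log(T+1)$ for combined random search, which picks arms uniformly.

Rates below $\sqrt{\log T}$ are possible because a mixture of arms beats the average of its components by a variance term. For a vector $x$ and a distribution $q$ on arms, let $\mathrm{Var}_q(x)$ and $\mathrm{sd}_q(x)$ be the variance and standard deviation of $x_J$ with $J\sim q$.

**Lemma 3.3.** *Draw $m\ge2$ arms independently, from distributions whose average is $q$, and pull each. If $s_i(m)\le D$ on the support of $q$, the expected shortfall of the best reward is at most*
$$\langle q,s(m)\rangle-\frac{\mathrm{Var}_q(s(m))}{4D}.$$

The idea that the surplus of a maximum can pay for learning appears in bandits with several probes per round (Bhaskara et al., 2023; Guan, 2026).

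**Fixed-horizon bounds do not determine the area regret.** We have $\mathrm{AR}(T)\le\sum_{t\le T}R(t)$. However, the oracle in $R(t)$ may change arms at every doubling of $t$, and no policy can follow it.

**Proposition 3.4.** *Let $K=2$ and $1\le L<U$. There are $c=c(L,U)>0$ and a prior on $\mathcal C(L,U)$ under which every policy has average extreme regret at least $c/t$ for every $t\ge2$.*

For every policy, the worst case of $\sum_{t\le T}R(t)$ is therefore $\Omega(\log T)$. The proof adapts the random construction of Nishihara et al. (2016) to linear tails.

## 4 AreaFTRL

The policy knows $L$ but neither $U$ nor $T$. It first multiplies all rewards by $L$, so in this description $L=1$. It pulls each arm once and discards those whose reward is more than $1$ below the largest. The remaining arms have $\Delta_i\le2$. After this screening, time is reset to zero.

**Description of AreaFTRL.** The policy runs in phases. A phase has integer parameters $\Lambda$ and $k_0\ge0$, and we set $d=\log\Lambda$. Its pulls are of two kinds.

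- *Main pulls* are numbered $t=1,2,\dots$ and grouped into blocks $B_k=\{t:\Lambda^{k-1}\le t<\Lambda^k\}$.
- *Pilot pulls* are a fraction $O(K/\Lambda)$ of the total. They measure the area each arm would have achieved three blocks earlier.

The weights come from follow-the-regularized-leader (FTRL). Let
$$\psi(u)=400d\,u\log u-64\log u,\qquad V(\mathcal S,A)=\min_p\sum_{i\in\mathcal S}\big(p_iA_i+\psi(p_i)\big),$$
where $p$ ranges over distributions on $\mathcal S$, and let $p(\mathcal S,A)$ be the minimizer.

**Algorithm 1: one phase of AreaFTRL.** For $j\le0$, let $\mathcal S_j$ contain all arms that passed screening, let $A_j=0$, and let $p_j$ be uniform. For $k=1,2,\dots$ do the following.

1. If $k\ge4$, run pilot $j=k-3$:
   - For every arm $i\in\mathcal S_0$, make $\Lambda$ fresh runs of $\Lambda^j$ pulls. In each run, sum the running maximum over the times in $B_j$. Let $\hat v_{i,j}$ be the average of these sums.
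   - Set $z_{i,j}=\max_l\hat v_{l,j}-\hat v_{i,j}$ and $\mathcal S_j=\{i\in\mathcal S_{j-1}:z_{i,j}\le3d\}$. If this set is empty, keep $\mathcal S_{j-1}$.
   - Set $A_j=A_{j-1}+\mathbf 1\{j>k_0\}z_j$ and $p_j=p(\mathcal S_j,A_j)$.
2. For each $t\in B_k$, make one main pull:
   - The *index* of an arm with $n_i$ main pulls in this phase is its best reward among them plus $20d/n_i$. It is $+\infty$ if $n_i=0$.
   - Draw a proposal $J_t\sim p_{k-3}$. Pull it if its index is at least the best main reward of the phase. Otherwise pull an arm of largest index.

Let $C_0$ be a large absolute integer. Phase $\varphi=1,2,\dots$ uses $\Lambda_\varphi=(C_0K)^{2^{\varphi+1}}$ and ends when the total number of pulls reaches $T_\varphi=\lfloor\exp(\Lambda_\varphi^{1/4})\rfloor$. The first phase has $k_0=0$. In later phases $k_0$ is the largest integer with $\Lambda_\varphi^{k_0+1}\le T_{\varphi-1}$. All pulls of a phase before the first main pull of block $k_0+1$ form its *warm-up*.

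The regularizer has the hybrid form of Bubeck, Cohen and Li (2018), and the index has the form used in Max-CB (David and Shimkin, 2016). Batches of maxima are used by Baudry et al. (2022), and lagged comparisons of solvers by Cauwet et al. (2015).

**Analysis of AreaFTRL.** The entropy makes the weights move slowly enough for the gain in Lemma 3.3 to pay for the lag. The logarithmic barrier handles a different danger: the leading arms may reach their endpoints while a neglected arm can still improve. The area lost in waiting for that arm is inversely proportional to its weight. The barrier raises the FTRL value by a matching amount when the leaders are removed.

Below, $C$ denotes an absolute constant that may change between occurrences.

**Proposition 4.1 (one phase).** *Let $L=1$, $\max_i\Delta_i\le2$, $\Lambda\ge(C_0K)^4$ and $\log n\le\Lambda^{1/4}$. Let $*$ be any arm with $n\Delta_*\le\log(n+1)$. Among the first $n$ pulls of the phase, those after the warm-up have expected total shortfall at most*
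$$\sum_{t=\Lambda^{k_0}}^n s_*(t)+CKd.$$

**Theorem 4.2.** *On every instance in $\mathcal C(L,\infty)$ and for all $T\ge3$, AreaFTRL satisfies*
$$\mathrm{AR}(T)\le K+\frac{CK}{L}\log(K\log T).$$

If $U<\infty$, then $s_i(t)\ge1/(U(t+1))$. The learner's expected total shortfall is then at most $1+o(1)$ times the oracle's, uniformly over the class.

## 5 Performance Limits

**Can the area regret be bounded?** Suppose a weak arm has the same endpoint as the leader. By time $t$ it has fallen behind by an area of order $\log t$. If it receives a share $\epsilon$ of the pulls and in fact hides a slightly higher endpoint, finding this out costs an area of order $1/\epsilon$. The learner therefore needs $\epsilon\gtrsim1/\log t$, which costs $\sum_t1/(t\log t)$ when nothing is hidden. The next theorem makes this precise. Let $\mathrm{AR}^*(T)$ be the minimax area regret over $\mathcal C(L,U)$, where policies may know $T$, $L$ and $U$.

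**Theorem 5.1.** *Fix $K\ge2$ and $1\le L<U\le\infty$. As $T\to\infty$,*
$$\mathrm{AR}^*(T)\ge(1-o(1))\,\frac{K-1}{2L}\log\log T.$$
*This holds even if every arm is known to be uniform on an interval.*

**Corollary 5.2.** *Under the same conditions,*
$$\frac{K-1}{2L}\le\liminf_{T\to\infty}\frac{\mathrm{AR}^*(T)}{\log\log T}\le\limsup_{T\to\infty}\frac{\mathrm{AR}^*(T)}{\log\log T}\le\frac{CK}{L}.$$

**Are running maxima enough?** A *record policy* uses the rewards only through the history of each arm's running maximum. Examples are Max-CB and MaxUCB, whose index is the arm's maximum plus $(\alpha\log t/n_i)^2$. Changing the bonus to any other function of the time and pull counts still gives a record policy.

**Theorem 5.3.** *Let $1\le L<U$. For all large $T$, every record policy has $\mathrm{AR}(T)\ge(c/L)\sqrt{\log T}$ on some instance in $\mathcal C(L,U)$, where $c>0$ is absolute.*

Non-record rewards never move the incumbent, yet ignoring them makes the regret exponentially larger.

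**How does MaxUCB itself perform?** For a fixed exploration parameter its worst case is nearly linear.

**Proposition 5.4.** *For each fixed $\alpha>0$, the worst-case area regret of MaxUCB on two-armed instances in $\mathcal C(1,2)$ is $\Omega(T/\log^4T)$.*

## 6 Conclusions, Discussions and Future Work

Under linear tails, no learner can match the best model class at every horizon. A learner can nevertheless match the area of every fixed class up to $O(K\log\log T)$, and this order is optimal.

**Limitations.** The rewards are i.i.d., which models random search within a class but not an adaptive optimizer. The policy needs $L$. Its constants were chosen for the proof and are far too large for practical budgets, and we report no experiments. The lower bound is asymptotic for fixed $K$, so it does not settle the $K\log K$ term in Theorem 4.2.

**Impact on AutoML systems.** The results support retaining non-record evaluations, and keeping a slowly decreasing share of the budget for weak classes whose endpoints have not been ruled out.

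**Future directions.** We do not know whether $(K-1)/(2L)$ is the exact constant, or whether a record policy can attain $\sqrt{\log T}$.

## Appendix A: Preliminaries

**Lemma A.1.** *For bounded nonnegative rewards, $M_0=0$ and any arm $i$,*
$$\sum_{t\le T}\mathbb E(M_{i,t}-M_t)=\mathbb E\sum_{t\le T}\int_{M_{t-1}}^\infty\big(G_i(x)-G_{I_t}(x)\big)\sum_{m=0}^{T-t}(1-G_i(x))^m\,dx.$$

*Proof.* For $x>0$,
$$P(M_t<x)=(1-G_i(x))P(M_{t-1}<x)+\mathbb E\big[\mathbf 1\{M_{t-1}<x\}(G_i(x)-G_{I_t}(x))\big].$$
Unroll this recursion, subtract $(1-G_i(x))^t=P(M_{i,t}<x)$, sum over $t$ and integrate over $x$. ∎

**Lemma A.2.** *Let $d\ge2$ and $p=p(\mathcal S,A)$.*

*(a) If $A\in[0,D]^{\mathcal S}$, then $1/p_i\le|\mathcal S|+D$ for all $i\in\mathcal S$.*

*(b) If $\min_{i\in\mathcal S}p_i\ge e^{-d}$ and $\emptyset\ne\mathcal S'\subsetneq\mathcal S$, then*
$$V(\mathcal S',A)-V(\mathcal S,A)\ge\frac{32}{\sum_{i\in\mathcal S'}p_i}-128d\,|\mathcal S\setminus\mathcal S'|.$$

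*(c) Let $\ell\in[0,5d]^{\mathcal S}$ and $p(\theta)=p(\mathcal S,A+\theta\ell)$. Then $|\dot p_i|\le p_i(\theta)/80$, and for every vector $x$,*
$$|\langle\dot p,x\rangle|\le\frac{\mathrm{sd}_{p(\theta)}(\ell)\,\mathrm{sd}_{p(\theta)}(x)}{400d}.$$

*Proof.* The minimizer has positive coordinates, and $A_i+\psi'(p_i)$ is constant on $\mathcal S$.

(a) If $p_j$ is the largest coordinate, then
$$64/p_i=64/p_j+A_i-A_j+400d\log(p_i/p_j)\le64|\mathcal S|+D.$$

(b) Let $p'=p(\mathcal S',A)$. By the optimality condition, the left side equals
$$\sum_{i\in\mathcal S'}\big[\psi(p_i')-\psi(p_i)-\psi'(p_i)(p_i'-p_i)\big]+\sum_{i\in\mathcal S\setminus\mathcal S'}\big[p_i\psi'(p_i)-\psi(p_i)\big].$$
With $w=p_i'/p_i$, a term of the first sum is at least $64(w-1-\log w)\ge\max(0,32w-64)$. Some $i\in\mathcal S'$ has $w\ge1/\sum_{j\in\mathcal S'}p_j$. Each term of the second sum is at least $-64(1+d)$. Finally, $64(2+d)\le128d$.

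(c) Differentiating the optimality condition gives $\dot p_i=-h_i(\ell_i-\bar\ell)$. Here $h_i=1/\psi''(p_i)\le p_i/(400d)$, and $\bar\ell$ is the $h$-weighted mean of $\ell$. This proves the first claim. For the second, center $x$ at its $h$-weighted mean and apply Cauchy–Schwarz. Moving both centers to their $p(\theta)$-weighted means can only increase the two sums of squares. ∎

## Appendix B: Proofs

### B.1 Proof of Lemma 3.3

Put $h_i=f_i^{m/2}$, so that $\|h_i\|^2=s_i(m)$ in $L^2(0,\infty)$. By the AM–GM and Jensen inequalities, the shortfall exceeds $y$ with probability at most $\langle q,f(y)\rangle^m\le\langle q,h(y)\rangle^2$. The integral of this bound is
$$\langle q,s(m)\rangle-\tfrac12\sum_{i,j}q_iq_j\|h_i-h_j\|^2.$$
Cauchy–Schwarz gives $(s_i(m)-s_j(m))^2\le\|h_i+h_j\|^2\|h_i-h_j\|^2\le4D\|h_i-h_j\|^2$. ∎

### B.2 Proof of Proposition 3.4

For $k\ge1$ let $D_k=[2^{-k},2^{1-k}]$ and $H_k(y)=\mathrm{dist}(y,\mathbb R\setminus D_k)$. Draw independent uniform signs $\omega_k$ and set $H=\sum_k\omega_kH_k$. For the two arms, labelled $\pm$, let $1-r$ have distribution function $y\pm aH(y)$ on $[0,1]$, where $0<a\le1/2$. The densities lie in $[1-a,1+a]$. For small $a$, dividing the rewards by a fixed number in $(L,U)$ puts the instance in $\mathcal C(L,U)$.

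*The oracle.* Since $|H(y)|\le y$, Taylor's theorem gives
$$\min_\pm s_\pm(t)\le\frac1{t+1}-at\left|\int_0^1(1-y)^{t-1}H(y)\,dy\right|+\frac{Ca^2}t.$$
Choose $k$ with $2^{1-k}\le1/t<2^{2-k}$. Conditioning on $\omega_k$ and using Jensen's inequality, the absolute value has mean at least $\int(1-y)^{t-1}H_k\ge1/(64et^2)$.

*The learner.* Fix $y\in D_k$ and put $P_u=P(1-M_u>y)$, averaged over the prior. Let $\xi_u$ be $\mathbf 1\{1-M_{u-1}>y\}$ times the label of $I_u$. Then
$$P_u=(1-y)P_{u-1}-aH_k(y)\,\mathbb E[\omega_k\xi_u].$$
Fix the other signs. For $u\le t$, let $Q_\pm$ be the densities of the history up to the choice of $I_u$ when $\omega_k=\pm1$. Each pull contributes at most $8a^2|D_k|\le8a^2y$ to their Kullback–Leibler divergence, so $\|\sqrt{Q_+}-\sqrt{Q_-}\|_2^2\le8a^2ty$. Under either law, $\mathbb E\xi_u^2\le(1-y/2)^{u-1}$. Factoring $Q_+-Q_-$ as a difference of squares and applying Cauchy–Schwarz gives
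$$|\mathbb E[\omega_k\xi_u]|\le3a\sqrt{ty}\,e^{-(u-1)y/4}.$$
Unrolling the recursion gives $|P_t-(1-y)^t|\le3a^2(ty)^{3/2}e^{-(t-1)y/4}$. After integration over $y$, the learner's average shortfall is at least $1/(t+1)-Ca^2/t$.

The average regret is thus at least $(a/(64e)-Ca^2)/t$. Take $a$ small. ∎

### B.3 Proof of Proposition 4.1

In this proof $t$ counts main pulls, and $M_t$ is the best of the first $t$ main rewards. We let the phase continue indefinitely and generate all pilot data in advance. Let $N\ge2$ be minimal with $n<\Lambda^N$. We use without further comment that $C_0$ is large, that $K,N\le\Lambda^{1/4}$, and that
$$|B_k|\ge\frac{\Lambda^k}2,\qquad\sum_{t\in B_k}\frac1{t+1}\le d,\qquad\sum_{t\in B_k}\frac1t\le2d.$$

**Step 1: the pilots are accurate.** Put $a_{i,k}=\sum_{t\in B_k}s_i(t)$ and $\hat a_{i,k}=b|B_k|-\hat v_{i,k}$, so that $\mathbb E\hat a_{i,k}=a_{i,k}$. In one pilot run, $P(b_i-M_{i,t}>y)\le e^{-ty}$. By Minkowski's inequality, the $m$-th moment of $\sum_{t\in B_k}(b_i-M_{i,t})$ is at most $m!\,(2d)^m$. Bernstein's inequality for the average of $\Lambda$ runs gives
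$$P\big(|\hat a_{i,k}-a_{i,k}|>\Lambda^{-1/4}\big)\le2\exp\big(-\sqrt\Lambda/(Cd^2)\big).$$
Let $\mathcal E$ be the event that the error is at most $\Lambda^{-1/4}$ for all $i$ and all $k\le N-2$. Then $P(\mathcal E^c)\le\Lambda^{-9}$. Until Step 6 we condition on pilot data in $\mathcal E$.

For $1\le k\le N-2$, (2) and the definition of $\hat a$ give $\Delta_i|B_k|\le\hat a_{i,k}\le\Delta_i|B_k|+2d$. In particular $\min_l\hat a_{l,k}\in[0,2d]$. Since $z_{i,k}=\hat a_{i,k}-\min_l\hat a_{l,k}$, arms of gap zero survive, and
$$i\in\mathcal S_k\ \Rightarrow\ \Delta_i|B_k|\le\hat a_{i,k}\le5d,\qquad\quad i\in\mathcal S_{k-1}\setminus\mathcal S_k\ \Rightarrow\ \Delta_i|B_k|>d.\tag{3}$$
For these $k$ we have $\Delta_*|B_k|\le\log(n+1)/\Lambda<d$, so $*\in\mathcal S_{N-2}$.

**Step 2: a potential.** We make two changes that leave the weights of the first $N$ blocks unchanged. First, replace $z_k$ by $\hat a_k$ in the definition of $A_k$, which adds a constant to all coordinates. Second, for $k\ge N-1$ redefine $\mathcal S_k=\{*\}$ and $A_k=A_{N-2}$. Put
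$$W_k=V(\mathcal S_k,A_k)-128d\,|\mathcal S_k|.$$
By (3) and Lemma A.2(a), $1/p_{i,k}\le K+5dN\le\Lambda$ on $\mathcal S_k$. The vectors $A_k$ are nondecreasing in $k$. Lemma A.2(b) therefore shows that $W_k$ is nondecreasing and that
$$W_k-W_j\ge\frac{32}{p_j(\mathcal S_k)}\qquad\text{if }j<k\text{ and }\mathcal S_j\ne\mathcal S_k.\tag{4}$$
Here $p_j(\mathcal S_k)$ is the mass that $p_j$ gives to $\mathcal S_k$. The sequence $W_k$ is constant for $k\le0$ and for $k\ge N-1$. Since $\psi(1)=0$ and $V(\mathcal S_0,0)\ge-400d\log K$,
$$W_N-W_0\le A_{*,N-2}+CKd.\tag{5}$$

Call block $k$ *good* if $4\le k\le N-4$ and $\mathcal S_{k-4}=\mathcal S_{k+2}$. Call the other blocks in $\{1,\dots,N\}$ *bad*. There are at most $6K+7$ bad blocks.

**Step 3: rejected proposals do no harm.** Let $\mathcal O_t$ be the event that, after each of the first $t$ main pulls, every arm's index is at least its endpoint. If this fails for arm $i$ with $n_i\in[2^l,2^{l+1})$, its first $2^l$ main rewards are below $b_i-10d/2^l$. That has probability at most $e^{-10d}$. Hence
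$$P(\mathcal O_n^c)\le K(1+\log_2n)\Lambda^{-10}\le\Lambda^{-9}.$$
Let $\tilde M_t=\max_{u\le t}r_{J_u,u}$ be the incumbent obtained by accepting all proposals. On $\mathcal O_t$, each rejected proposal has its endpoint below the current main incumbent. Thus
$$M_t\ge\tilde M_t\quad\text{on }\mathcal O_t.\tag{6}$$
Given the pilot data, the pairs $(J_t,r_{J_t,t})$ are independent.

**Step 4: good blocks.** Let $k>k_0$ be good and $t\in B_k$. Consider the proposals at times $\Lambda^{k-2},\dots,t$. Their number $t'$ satisfies $(1-1/\Lambda)t\le t'\le t$. Their average distribution $q_t$ is a convex combination of $p_{k-4}$ and $p_{k-3}$.

Let $i\in\mathcal S_k=\mathcal S_{k+1}$. Applying (3) at $k+1$ gives $\Delta_i\le1/(2t)$, so $s_i(t')\le2/t$. Convexity and (2) give
$$0\le s_i(t')-s_i(t)\le\frac{t-t'}{t/2}\big(s_i(t/2)-s_i(t)\big)\le\frac4{\Lambda t}.$$
Lemma 3.3 with $m=t'$ and $D=2/t$ now yields
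$$\mathbb E(b-\tilde M_t)\le\langle q_t,s(t)\rangle-\frac t8\mathrm{Var}_{q_t}(s(t))+\frac C{\Lambda t}.\tag{7}$$

Put $v_t=\mathrm{sd}_{p_k}(s(t))$ and $\sigma_j=\mathrm{sd}_{p_j}(A_j-A_{j-1})$. Interpolate linearly between $A_{k-4},\dots,A_k$. By Lemma A.2(c), the corresponding weights, and hence also $q_t$, are coordinatewise within a factor $2$ of one another. The same then holds for variances under these weights. Integrating the second bound of that lemma gives
$$\langle q_t-p_k,s(t)\rangle\le\frac{v_t}{200d}\sum_{j=k-3}^k\sigma_j\le\frac{tv_t^2}{32}+\frac1{1250d^2t}\sum_{j=k-3}^k\sigma_j^2.$$
The variance term subtracted in (7) is at least $tv_t^2/16$, so a gain of $tv_t^2/32$ remains. The triangle and Cauchy–Schwarz inequalities give
$$\mathrm{Var}_{p_k}(a_k)\le\Big(\sum_{t\in B_k}v_t\Big)^2\le2d\sum_{t\in B_k}tv_t^2.$$
Sum (7) over the block and replace $a_k$ by $\hat a_k=A_k-A_{k-1}$:
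$$\sum_{t\in B_k}\mathbb E(b-\tilde M_t)\le\langle p_k,\hat a_k\rangle-\frac{\sigma_k^2}{64d}+\frac1{625d}\sum_{j=k-3}^k\sigma_j^2+C\Lambda^{-1/4}.$$
Since $p_k$ is feasible for $V(\mathcal S_{k-1},A_{k-1})$, we have $\langle p_k,\hat a_k\rangle\le W_k-W_{k-1}$.

Now sum over good $k>k_0$. Each $\sigma_j^2$ appears with a positive sign at most four times. For good $j>k_0$ these terms are absorbed, because $4/625<1/64$. For $j\le k_0$ they vanish, and for bad $j$ we use $\sigma_j\le5d$. With (6),
$$\sum_{\text{good }k>k_0}\ \sum_{t\in B_k}\mathbb E\big[(b-M_t)\mathbf 1_{\mathcal O_t}\big]\le\sum_{\text{good }k}(W_k-W_{k-1})+CKd.\tag{8}$$

**Step 5: bad blocks.** Here we measure from the comparator's endpoint. Put
$$\delta_j=(b_*-b_j)_+,\qquad y_t=\mathbb E\big[(b_*-M_t)_+\mathbf 1_{\mathcal O_t}\big],\qquad g_t=\mathbb E\big[\delta_{I_t}\mathbf 1_{\mathcal O_{t-1}}\big].$$
Given the past and $I_t$, the variable $(b_*-r_{I_t,t})_+$ is stochastically dominated by $\delta_{I_t}+\zeta$, with $\zeta$ uniform on $[0,1]$. Fix $\lambda\in[0,1]$. Bound the minimum of this variable and the previous shortfall by $\delta_{I_t}+\zeta$ when $\zeta\le\lambda$, and by the previous shortfall otherwise. This gives
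$$y_t\le(1-\lambda)y_{t-1}+\lambda g_t+\lambda^2/2.$$
As in the analysis of Frank–Wolfe (Jaggi, 2013), take $\lambda=2/(t+1)$, so that the first term is absent at $t=1$. Multiplying by $t(t+1)$ and telescoping gives
$$y_t\le\frac2{t+1}+\frac2{t(t+1)}\sum_{u\le t}ug_u.$$
Let $\mathcal B$ be the set of times in $[\Lambda^{k_0},n]$ that lie in bad blocks. Since $\sum_{t\ge u}\frac1{t(t+1)}=\frac1u$,
$$\sum_{t\in\mathcal B}y_t\le CKd+2\sum_{t\le n}g_t.\tag{9}$$

Fix $j$ with $\delta_j>0$. Pulls made while $n_j\le40d/\delta_j$ contribute at most $40d+2$ to $\sum_tg_t$. Afterwards the index of $j$ is below $b_*-\delta_j/2$, so on $\mathcal O_{t-1}$ it is not the largest. A further pull must then be an accepted proposal, which by (6) requires $\tilde M_{t-1}<b_*-\delta_j/2$. Therefore
$$\sum_{t\le n}g_t\le CKd+\sum_{k=1}^N\sum_{j:\delta_j>0}w_{j,k},\qquad w_{j,k}=\delta_j\,p_{j,k-3}\sum_{t\in B_k}P\big(\tilde M_{t-1}<b_*-\delta_j/2\big).$$
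Only arms $j\in\mathcal S_{k-3}$ contribute. There are two cases.

*Case $j\in\mathcal S_k$.* Let $k'$ be the last index with $j\in\mathcal S_{k'}$. Since $j\ne*$, we have $k'\le N-2$. By (3), these terms total at most $\Delta_j\Lambda^{k'}\le10d$ for each $j$.

*Case $j\in\mathcal S_{k-3}\setminus\mathcal S_k$.* Every $i\in\mathcal S_{k+1}$ has $\delta_i\le\delta_j/4$. If $k+1\ge N-1$, this holds because $i=*$. Otherwise (3) gives $\Delta_i\le5d/|B_{k+1}|\le\Delta_j/4$, and we use $\delta_l=(\Delta_l-\Delta_*)_+$.

Each proposal in $B_k$ thus reaches $b_*-\delta_j/2$ with probability at least $p_{k-3}(\mathcal S_{k+1})\,\delta_j/4$. Summing a geometric series and using (4),
$$\sum_{j\in\mathcal S_{k-3}\setminus\mathcal S_k}w_{j,k}\le\frac4{p_{k-3}(\mathcal S_{k+1})}\le\frac18\sum_{m=k-2}^{k+1}(W_m-W_{m-1}).$$
None of these four indices $m$ is good, because $\mathcal S_{k-3}\ne\mathcal S_k$. Each $m$ arises from at most four values of $k$.

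Insert both cases into (9). Since $b-M_t\le\Delta_*+(b_*-M_t)_+$ and $\Delta_*\le s_*(t)$,
$$\sum_{t\in\mathcal B}\mathbb E\big[(b-M_t)\mathbf 1_{\mathcal O_t}\big]\le\sum_{t\in\mathcal B}s_*(t)+\sum_{\text{bad }k}(W_k-W_{k-1})+CKd.\tag{10}$$

**Step 6: conclusion.** By (3) and the accuracy of the pilots, $A_{*,N-2}\le\sum_{\text{good }k>k_0}a_{*,k}+CKd$. Add (8) and (10), apply (5), and average over the pilot data:
$$\sum_{t=\Lambda^{k_0}}^n\mathbb E\big[(b-M_t)\mathbf 1_{\mathcal E\cap\mathcal O_n}\big]\le\sum_{t=\Lambda^{k_0}}^ns_*(t)+CKd.\tag{11}$$

Let $Y_t\le b-M_t$ be the actual shortfall after main pull $t$, counting pilot rewards too. If $t\in B_k$ with $k\ge4$, the last pilot pulled an arm of gap zero $\Lambda^{k-2}$ times, so $\|Y_t\|_2\le\sqrt2\,\Lambda^{2-k}$. We always have $Y_t\le3$. Hence $\|Y_t\|_2\le3\Lambda^3/t$ for all $t$. By Cauchy–Schwarz, the complement of $\mathcal E\cap\mathcal O_n$ contributes at most $3\Lambda^3(1+\log n)\sqrt{2\Lambda^{-9}}\le1$ to $\sum_{t\le n}\mathbb EY_t$.

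It remains to count the pilot pulls. The pilot following block $k$ has at most $K\Lambda^{k-1}\le(2K/\Lambda)|B_k|$ pulls, and the shortfall during it is at most $\min_{t\in B_k}Y_t$. Including the pilots after the warm-up multiplies the bound by at most $1+2K/\Lambda$. Since $\sum_{t\le n}s_*(t)\le2\log(n+1)$, the increase is absorbed in $CKd$. ∎

### B.4 Proof of Theorem 4.2

In the original units, every reward of arm $i$ is at least $b_i-1/L$. An arm discarded by screening therefore has its endpoint below the incumbent, and the later regret against it is nonpositive. A retained arm has $b_i\ge M_K-1/L\ge b-2/L$. Also $\sum_{t\le T}M_t\ge\sum_{t\le T}M_{K+t}-K$. So it suffices to condition on the screening, rescale to $L=1$, and bound the regret of the next $T$ pulls against the retained arms by $CK\log(K\log T)$.

Let $*$ minimize $\sum_{t\le T}s_i(t)$ among the retained arms. These include an arm of gap zero, so (2) gives $T\Delta_*\le\log(T+1)$. Hence $n\Delta_*\le\log(n+1)$ for all $n\le T$, and Proposition 4.1 applies in each phase.

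Suppose phase $\varphi\ge2$ makes $n$ pulls by time $T$. Since $T_{\varphi-1}<\Lambda_\varphi^{k_0+2}$ and $0\le s_*(t)-\Delta_*\le1/(t+1)$,
$$\sum_{t=\Lambda_\varphi^{k_0}}^ns_*(t)\le2\log\Lambda_\varphi+\sum_{t=T_{\varphi-1}+1}^{T_{\varphi-1}+n}s_*(t).$$
The warm-up has at most $2\Lambda_\varphi^{k_0}\le2T_{\varphi-1}/\Lambda_\varphi$ pulls. The shortfall is nonincreasing, so the warm-up costs at most $2/\Lambda_\varphi$ times the total shortfall of the earlier phases.

Let $E_\varphi$ be the cumulative regret against $*$ at time $\min(T,T_\varphi)$. Then $E_1\le CK\log\Lambda_1$ and
$$E_\varphi\le\Big(1+\frac2{\Lambda_\varphi}\Big)E_{\varphi-1}+\frac{4\log(T_{\varphi-1}+1)}{\Lambda_\varphi}+CK\log\Lambda_\varphi.$$
The middle term is at most $1$, the product of the factors $1+2/\Lambda_\varphi$ is at most $2$, and $\log\Lambda_\varphi$ doubles in each phase. Thus $E_\varphi\le CK\log\Lambda_\varphi$. For the phase containing $T$, either $\varphi=1$ and $\log\Lambda_\varphi=4\log(C_0K)$, or $T>T_{\varphi-1}$ and $\log\Lambda_\varphi\le8\log\log T$. ∎

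### B.5 Proof of Theorem 5.1

Fix $L<\lambda<\mu<U$. Put $\kappa=\mu/\lambda$, $\gamma=1-1/\kappa$ and $\pi_0=1-L/\lambda$. We work with rewards multiplied by $\lambda$.

In the *base instance*, arm 1 is uniform on $[1-1/\kappa,1]$ and the others are uniform on $[0,1]$. As in David and Shimkin (2016), the alternatives raise one endpoint. For $i\ge2$ and $\pi\in[T^{-1/2},\pi_0]$, *alternative $(i,\pi)$* makes arm $i$ uniform on $[0,1/(1-\pi)]$. In the original units all these instances lie in $\mathcal C(L,U)$.

Suppose a policy has area regret at most $B\ge0$ on all of them. Let $T$ be large and $T'=\lfloor T/2\rfloor$. Fix $i\ge2$. In the base instance, let $\rho_n\le\infty$ be the time of the $n$-th pull of arm $i$, and let $\tau_n=\mathbb E\min(\rho_n,T')$.

**Step 1: the alternatives force exploration.** In alternative $(i,\pi)$, a reward of arm $i$ exceeds $1$ with probability $\pi$ and otherwise has its base law. Let $\nu$ be geometric on $\{1,2,\dots\}$ with parameter $\pi$, independent of the base run. We can couple the two runs so that they agree until the first reward above $1$, which occurs at time $\rho_\nu$.

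Apply Lemma A.1 in the alternative, with comparator $i$. For $x\le1$, every arm satisfies $G_j(x)\le\kappa G_i(x)$, so $G_i-G_{I_t}\ge-\gamma G_{I_t}$. The geometric sum is at most $1/G_i$, and
$$\mathbb E\sum_{t\le T}\mathbf 1\{M_{t-1}<x\}G_{I_t}(x)=P(M_T\ge x)\le1.$$
These levels therefore contribute at least $-\gamma\int_0^1dx/G_i(x)=-\gamma\log(1/\pi)/(1-\pi)$.

For $x>1$ the integrand is nonnegative. Each $t\le\min(\rho_\nu,T')$ with $I_t\ne i$ contributes
$$\frac1{1-\pi}\int_0^\pi\big(1-(1-g)^{T-t+1}\big)\,dg\ge\frac{\pi-2/T}{1-\pi}.$$
The expected number of such times is at least $\mathbb E\tau_\nu-1/\pi$. Since $\mathbb E\tau_\nu\le T/2$, we obtain
$$\pi\,\mathbb E\tau_\nu\le D(\pi):=B+2+\gamma\log(1/\pi).\tag{12}$$

**Step 2: combining the scales.** Uniformly in $\pi\ge T^{-1/2}$, we have $\mathbb E[\nu\mathbf 1\{\nu\le T'\}]=(1-o(1))/\pi$. Cauchy–Schwarz and (12) give
$$\sum_{n\le T'}\pi(1-\pi)^{n-1}\frac{n^2}{\tau_n}\ge\frac{\big(\mathbb E[\nu\mathbf 1\{\nu\le T'\}]\big)^2}{\mathbb E\tau_\nu}\ge\frac{1-o(1)}{\pi D(\pi)}.$$
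The numbers $\tau_n$ do not depend on $\pi$, and $\int_0^1n^2\pi(1-\pi)^{n-1}d\pi\le1$. Integrating over $[T^{-1/2},\pi_0]$ yields
$$\sum_{n\le T'}\frac1{\tau_n}\ge\frac{1-o(1)}\gamma\log\frac{D(T^{-1/2})}{D(\pi_0)}.\tag{13}$$

**Step 3: exploration costs area in the base instance.** Put $Z_t=\min(1-M_t,1/\kappa)$ and apply Lemma A.1 with comparator 1. All integrands are nonnegative. If $I_t\ne1$ and $y\le1/\kappa$, the integrand at $x=1-y$ is $\gamma\big(1-(1-\kappa y)^{T-t+1}\big)$. Hence
$$B\ge\gamma\,\mathbb E\sum_{t\le T'}\mathbf 1\{I_t\ne1\}Z_{t-1}-1.\tag{14}$$
Let $\rho=\min(\rho_n,T')$. For $y<1/\kappa$, each pull reaches $1-y$ with conditional probability at most $\kappa y$. Thus $P(Z_\rho\le y)\le\kappa y\tau_n$, and integration gives $\mathbb EZ_\rho\ge1/(2\kappa\tau_n)$. We also have $Z_\rho\le Z_{\rho_n-1}\mathbf 1\{\rho_n\le T'\}+Z_{T'}$ and $\mathbb EZ_{T'}\le1/T'$. Summing over $n\le T'$,
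$$\mathbb E\sum_{t\le T'}\mathbf 1\{I_t=i\}Z_{t-1}\ge\frac1{2\kappa}\sum_{n\le T'}\frac1{\tau_n}-1.$$
Sum over $i\ge2$ and use (13) and (14):
$$B\ge(1-o(1))\frac{K-1}{2\kappa}\log\frac{D(T^{-1/2})}{D(\pi_0)}-K.$$
If $B\le K\log\log T$, the logarithm is $(1-o(1))\log\log T$. So in every case $B\ge(1-o(1))\frac{K-1}{2\kappa}\log\log T$. In the original units the coefficient is $(K-1)/(2\mu)$. Let $\lambda$ and $\mu$ decrease to $L$. ∎

### B.6 Proof of Theorem 5.3

Rescale to $L=1$. Put $H_T=\sum_{n\le T}1/n$ and $\delta=1/(2e\sqrt{H_T})$. Under $P_0$ all arms are uniform on $[0,1]$. Under $P_j$, for $j\in\{1,2\}$, arm $j$ instead has distribution function $x^{1+\delta}$. These instances lie in the class for large $T$. Define
$$h=\sum_{2\le t\le T/2}\frac1t,\qquad Q_j=\sum_{2\le t\le T/2}\frac1t\,\mathbf 1\{I_t\ne j,\ M_{t-1}\le1-1/t\}\in[0,h].$$
For $2\le t\le T/2$ and $x\in[1-1/t,1]$, we have $x-x^{1+\delta}\ge\delta(1-x)/2$ and $\sum_{m=0}^{T-t}x^{(1+\delta)m}\ge te^{-2}$. Under $P_j$ all integrands in Lemma A.1 with comparator $j$ are nonnegative, so
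$$\mathrm{AR}(T)\ge\frac\delta{4e^2}\,\mathbb E_jQ_j.$$
Since $P_0(M_{t-1}\le1-1/t)\ge1/e$, some $j\in\{1,2\}$ has $\mathbb E_0Q_j\ge h/(2e)$.

Generate each arm's rewards as a stream that is read in order. For a record policy, $Q_j$ is a function of its random seed and the first $T$ running maxima of each stream. The running maximum of arm $j$ is a Markov chain. From state $m$, the divergence of its transition law under $P_0$ from that under $P_j$ is
$$-\delta m\log m-\int_m^1\log\big((1+\delta)x^\delta\big)\,dx=(1-m)\big(\delta-\log(1+\delta)\big).$$
Before the $n$-th reward, $\mathbb E_0(1-m)=1/n$. The total divergence is thus at most $H_T\delta^2/2$, and Pinsker's inequality bounds the total variation distance by $1/(4e)$. Therefore $\mathbb E_jQ_j\ge h/(4e)$, and $\mathrm{AR}(T)\ge\delta h/(16e^3)\ge c\sqrt{\log T}$. ∎

### B.7 Proof of Proposition 5.4

Let $\Delta=1/\log^2T$ and $n_0=\lceil\alpha\log^2T\rceil$. Take arm 1 uniform on $[0,1]$ and arm 2 uniform on $[0,1-\Delta]$. Consider the event that the first reward of arm 2 exceeds $1-2\Delta$ and the first $n_0$ rewards of arm 1 are below $1-3\Delta$. Its probability is at least $(1-o(1))e^{-3\alpha}\Delta$.

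On this event, if arm 1 reaches $n_0$ pulls, its index stays below $1-3\Delta+(\alpha\log T/n_0)^2\le1-2\Delta$ until time $T$. It is not pulled again, so $M_T\le1-\Delta$. By (2),
$$\mathrm{AR}(T)\ge(1-o(1))e^{-3\alpha}\,T\Delta^2-\log(T+1).\qquad∎$$
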